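# The Price of a Random Sample in Weight Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight query returns the target probability of one example in a data set, or of one node in a tree over the data set. Barak and Sabato introduced these queries in order to reweight a data set when the target distribution cannot be sampled. We ask how many weight queries a true random sample costs once an approximation of the target is at hand. For a data set of size $n$ and a target at KL divergence $\kappa$ from a known weighting, the worst-case answer is $\Theta(1+\sqrt{\kappa\log n})$, on every tree.

The upper bound is achieved by an exact sampler that needs neither $\kappa$ nor a bound on the density ratio. The lower bound also holds for queries to the cumulative distribution function. Once $\kappa$ exceeds a multiple of $\log\log n$, it holds even for samplers with a small constant error. In contrast, if the examples are assigned at random to the leaves of a balanced tree, then the price is $\Theta(1+\kappa)$, regardless of $n$.

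## 1 Introduction

Many procedures in learning and statistics are valid only if their input is a random sample from the target distribution. Barak and Sabato (2020) consider a setting in which no such sample is provided. Instead, there is a data set $S$ of $n$ examples, arranged as the leaves of a tree, and an oracle that reports the target weight of a node. For instance, the oracle may count the patients in a hospital database who match a description. Their algorithm, AWP, finds a pruning of the tree whose induced weighting approximates the target. Its number of queries does not depend on $n$.

The reweighted data set stands in for a random sample, but it is biased, and the bias does not shrink as more examples are drawn from it. We therefore ask: *given an approximate weighting, how many more weight queries does it take to draw one example from the target itself?*

There are two classical methods. The first descends from the root, choosing each child in proportion to its weight. On a balanced tree this takes $\log_2 n$ queries, however good the approximation is. The second is rejection sampling. Its cost does not depend on $n$, but it is exact only under a known bound on the density ratio. If only the KL divergence $\kappa$ is bounded, it needs $e^{\Theta(\kappa/\epsilon)}$ queries to reach error $\epsilon$. One might hope to combine the two and pay about $\kappa$ queries, one for each bit that the approximation misses. We show that the true price is the geometric mean of $\kappa$ and $\log n$.

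**Main results:** We give an algorithm that, for any tree and any known weighting $p$, draws an exact sample from the target $w^*$ using

$$O\Big(1+\sqrt{\mathrm{KL}(w^*\|p)\log n}\Big)$$

weight queries in expectation. If $p$ is induced by a pruning with discrepancy $\mathbb D_P$, such as the output of AWP, the cost is also $O(1+\mathbb D_P\log n)$. Both bounds are optimal on every tree, already for uniform $p$.

More generally, sampling with a small error $\epsilon$ costs $\min\{\Theta(1+\sqrt{\kappa\log n}),\,e^{\Theta(1+\kappa/\epsilon)}\}$ queries. Up to the constant in the exponent, one of our sampler and rejection sampling is therefore always optimal. The lower bound survives $n^{1/4}$ free preliminary queries, so it cannot be avoided by first running a reweighting algorithm with that budget.

We also give two extensions. On a random balanced tree, the price is $\Theta(1+\kappa)$. When many samples are needed, the weighting $p$ can be learned along the way, and the cost per sample approaches the bound for the best pruning.

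### Related work

Sampling by descending a tree is the reduction from sampling to counting of Jerrum, Valiant and Vazirani (1986). On $\{0,1\}^d$ it makes $d$ queries for probabilities of prefixes. Our sampler makes $O(1+\sqrt{\kappa d})$ such queries, which is sublinear whenever $\kappa=o(d)$.

Block and Polyanskiy (2023) determine the complexity of approximate rejection sampling, and the $e^{O(\kappa/\epsilon)}$ upper bound is theirs. Their lower bound concerns algorithms that select among independent draws from the proposal. Ours allows adaptive queries to single examples and to aggregates. Faster exact samplers are known under shape constraints, such as monotonicity (Chewi et al., 2022). For a unimodal density ratio on the line, $O(1+\kappa)$ steps suffice (Flamich, 2023; Flamich, Markou and Hernández-Lobato, 2023). We assume no shape constraint.

The closest work in technique is the parallel sampler of Anari et al. (2025), which builds on speculative decoding (Leviathan, Kalman and Matias, 2023). They propose a whole block of coordinates, recurse on its two halves after a rejection, and bound a sum of total variation distances over the recursion. We take this outline from them. Their correction step draws fresh recursive samples, one per call on average, so it saves rounds but not queries. With a conditional marginal oracle on $\{0,1\}^d$ and no given proposal, they use $\tilde O(\sqrt d)$ rounds and $O(d\log d)$ queries.

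Our correction step feeds the rejected point back into the recursion, and this is what reduces the number of queries. The underlying device of iterating a bijection until it leaves a set is classical. It appears in the involution principle (Garsia and Milne, 1981) and in cycle walking (Black and Rogaway, 2002).

## 2 Setting and Notations

We mostly follow the notation of Barak and Sabato (2020). Let $[n]:=\{1,\dots,n\}$. The data set $S$ has $n\ge2$ examples. A *weighting* is a probability distribution on $S$. The unknown target weighting is $w^*$, and the uniform weighting is $u$. We write

$$\mathrm{dist}(w,w'):=\tfrac12\|w-w'\|_1,\qquad \mathrm{KL}(w\|w'):=\sum_x w(x)\ln\frac{w(x)}{w'(x)}.$$

The input includes a binary tree $T$ with leaf set $S$. For a node $v$, let $\mathcal L_v$ be the set of leaves under $v$, and let $N_v:=|\mathcal L_v|$. A *weight query* names a node $v$ and receives $w^*(\mathcal L_v)$. We allow nodes of any depth, and charge one unit for leaves and internal nodes alike. Computation, including arithmetic on real numbers, is free.

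A *pruning* $P$ is a set of nodes whose leaf sets partition $S$. It induces the weighting $w_P(x):=w^*(\mathcal L_v)/N_v$ for $v\in P$ and $x\in\mathcal L_v$. Its *discrepancy* is $\mathbb D_P:=2\,\mathrm{dist}(w_P,w^*)$.

A *proposal* is a known weighting $p$ that is positive wherever $w^*$ is. Both $u$ and $w_P$ qualify. Examples with $p(x)=0$ can be deleted, so we assume that $p>0$.

A *sampler* is a randomized algorithm that makes weight queries and outputs an example. It is *$\epsilon$-accurate* on $w^*$ if it halts almost surely and the law of its output is within distance $\epsilon$ of $w^*$. It is *exact* if this holds with $\epsilon=0$.

Consider the targets with $\mathrm{KL}(w^*\|u)\le\kappa$. Let $\mathsf Q_T(\kappa,\epsilon)$ be the infimum, over samplers that are $\epsilon$-accurate on all of them, of the worst expected number of queries on such a target. Since $\mathrm{KL}(w^*\|u)\le\ln n$ always holds, only $\kappa\le\ln n$ is of interest.

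## 3 Moving Between Reweightings

A natural first attempt is to draw $x\sim p$ and accept it with probability $\min\{1,w^*(x)/p(x)\}$. This fails with probability $\delta:=\mathrm{dist}(p,w^*)$, in which case a sample from the normalized positive part of $w^*-p$ is needed. Filtering it out of fresh target samples takes $1/\delta$ of them on average, so nothing is saved. In this section we prepare a different correction, which moves a sample through a sequence of reweightings leading from $p$ to $w^*$.

A *ladder* of height $h$ is a sequence of partitions $\Pi_0,\dots,\Pi_h$ of $S$ with the following properties:

- $\Pi_0=\{S\}$, and $\Pi_h$ consists of singletons.
- Each cell of $\Pi_i$ is a union of at most three cells of $\Pi_{i+1}$.
- Each cell has the form $\mathcal L_v$, or $\mathcal L_v\setminus\mathcal L_{v'}$ for a descendant $v'$ of $v$.

In particular, the weight of a cell costs at most two queries. The next lemma is a standard tree decomposition (see Brent, 1974). A proof is given in Appendix B.

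**Lemma 3.1.** *Every binary tree with $n$ leaves has a ladder whose height $h$ is a power of two and satisfies $h=O(\log n)$.*

Fix a ladder and a proposal $p$. For $x\in C\in\Pi_i$, define

$$w_i(x):=p(x)\,\frac{w^*(C)}{p(C)}.$$

Then $w_0=p$ and $w_h=w^*$. Let $d_{ij}:=\mathrm{dist}(w_i,w_j)$. The second part of the following lemma is the usual entropy bound on the variation of a martingale (see Neyman, 2013).

**Lemma 3.2.** *For all $i,j$, we have $d_{ij}\le2\,\mathrm{dist}(p,w^*)$. Moreover, for any $0=i_0<\dots<i_m=h$,*

$$\sum_{k=1}^m d_{i_{k-1}i_k}\le\sqrt{m\,\mathrm{KL}(w^*\|p)/2}.$$

*Proof.* We have $d_{0i}=\frac12\sum_{C\in\Pi_i}|p(C)-w^*(C)|\le\mathrm{dist}(p,w^*)$. The triangle inequality gives the first part.

For $i<j$, the ratio $w_j/w_i$ is constant on each cell of $\Pi_j$ of positive target weight, and $w_j$ and $w^*$ give each such cell the same weight. Hence

$$\mathrm{KL}(w_j\|w_i)=\sum_x w^*(x)\ln\frac{w_j(x)}{w_i(x)}.$$

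Along $i_0,\dots,i_m$, these terms telescope to $\mathrm{KL}(w^*\|p)$. Pinsker's inequality, $\mathrm{dist}\le\sqrt{\mathrm{KL}/2}$, and the Cauchy–Schwarz inequality give the second part. ∎

We represent a sample from $w_i$ by a uniform point under its graph. Let $\mu$ be the product of counting measure and Lebesgue measure on $S\times[0,\infty)$, and let

$$G_i:=\{(x,t):0\le t<w_i(x)\}.$$

Then $\mu(G_i)=1$ and $\mu(G_i\setminus G_j)=d_{ij}$. Testing whether a given point is in $G_i$ takes at most two queries.

A *transport* from $i$ to $j$ is a measure-preserving bijection $G_i\to G_j$ that fixes every point of $G_i\cap G_j$. Throughout, we ignore null sets. This is harmless, since only countably many compositions of measure-preserving maps occur.

A transport $\Phi_{i,i+1}$ between adjacent levels is easy to compute. Fix $C\in\Pi_i$. The parts of $G_i\setminus G_{i+1}$ and of $G_{i+1}\setminus G_i$ that lie over $C$ are finite unions of intervals. They have the same total length, because $w_i(C)=w_{i+1}(C)$. Lay out the intervals of each part end to end, in a fixed order, and match points at equal positions. To evaluate this map at a point over $C$, it suffices to know the weights of the subcells of $C$. This takes at most six queries.

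The composition of two transports need not be a transport, since it may move points that could have stayed in place. The next lemma repairs this. Its first part says that the repair costs no more, on average, than a single application of the composition, and that nothing is paid for its fixed points.

**Lemma 3.3.** *Let $A,B$ have finite measure, and let $\Psi:A\to B$ be a measure-preserving bijection. For $z\in A\setminus B$, let $\tau(z)$ be the least $r\ge1$ such that $\Psi^r(z)\notin A$. Then:*

1. *For every measurable $f:A\to[0,\infty]$,*
$$\int_{A\setminus B}\ \sum_{0\le r<\tau(z)}f(\Psi^r(z))\,d\mu(z)\ \le\ \int_{\{y\in A:\ \Psi(y)\ne y\}}f\,d\mu .$$
2. *$\tau$ is finite almost everywhere. The map that equals $\Psi^{\tau(z)}(z)$ on $A\setminus B$ and the identity on $A\cap B$ is a measure-preserving bijection $A\to B$.*

*Proof.* Consider the pairs $(z,r)$ with $z\in A\setminus B$ and an integer $0\le r\le\tau(z)$. The map $(z,r)\mapsto\Psi^r(z)$ is injective on these pairs. Indeed, if $\Psi^r(z)=\Psi^{r'}(z')$ with $r\le r'$, then $z=\Psi^{r'-r}(z')$. Since $z$ is not in the range of $\Psi$, this forces $r=r'$ and $z=z'$.

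It follows that the sets $E_r:=\Psi^r(\{z:\tau(z)>r\})$, for $r\ge0$, are disjoint subsets of $A$. They contain no fixed point of $\Psi$, since $\Psi^r(z)\neq\Psi^{r+1}(z)$ for $r<\tau(z)$. The left side of the first part equals $\sum_r\int_{E_r}f\,d\mu$, so the first part follows.

Taking $f=1$ shows that $\tau$ is finite almost everywhere. The map $z\mapsto\Psi^{\tau(z)}(z)$ is injective, preserves measure on each set $\{\tau=r\}$, and takes values in $B\setminus A$. Since $\mu(B\setminus A)=\mu(A\setminus B)$, it is onto. ∎

## 4 Main result: the ESR algorithm

The ESR (Exact Sampling via Reweightings) algorithm is listed in Alg. 1. It draws a uniform point of $G_0$, which requires no queries, and transports it to $G_h$. A point that already lies under the destination graph stays where it is. Any other point is sent through the middle level, repeatedly, until it lands outside the graph it started from.

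---

**Algorithm 1** ESR: An exact sample from the target weighting

**Input:** A tree $T$; a proposal $p$.
**Output:** An example distributed according to $w^*$.

1. Construct the ladder of Lemma 3.1.
2. Draw $x\sim p$, and draw $t$ uniformly from $[0,p(x))$.
3. **return** the first coordinate of $\mathrm{Move}((x,t),0,h)$.

**Procedure** $\mathrm{Move}(z,i,j)$, for $z\in G_i$ and $i<j$:

4. **if** $z\in G_j$ **then return** $z$.
5. **if** $j=i+1$ **then return** $\Phi_{i,i+1}(z)$.
6. Set $k\leftarrow(i+j)/2$.
7. **repeat** $z\leftarrow\mathrm{Move}(\mathrm{Move}(z,i,k),k,j)$ **until** $z\notin G_i$.
8. **return** $z$.

---

The guarantees for ESR need no assumption on the tree, such as the split quality used by AWP.

**Theorem 4.1.** *Suppose that ESR gets a tree $T$ and a proposal $p$, and let $h=O(\log n)$ be the height of its ladder. For every target $w^*$:*

- *ESR halts almost surely, and its output has law $w^*$.*
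- *Its expected number of queries is at most $2+30\sqrt{h\,\mathrm{KL}(w^*\|p)}$.*
- *Its expected number of queries is also at most $2+48h\,\mathrm{dist}(p,w^*)$. For $p=w_P$, this is $2+24h\,\mathbb D_P$.*

We show in Appendix A that the last bound is tight. The next theorem shows that the bound in terms of the divergence is tight as well, and describes what is gained by allowing an error.

To cover algorithms that learn a reweighting first, we allow the sampler a *free phase*, whose queries are not counted. We then require it to be $\epsilon$-accurate conditioned on the coins and answers of that phase. This is the requirement that lets one free phase serve many independent draws.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that for every tree $T$ with $n$ leaves, every $0<\kappa\le\ln n$ and every $0\le\epsilon\le1/200$,*

$$c\min\big\{\sqrt{\kappa\ln n},\ e^{c\kappa/\epsilon}\big\}\ \le\ 1+\mathsf Q_T(\kappa,\epsilon)\ \le\ C\min\big\{1+\sqrt{\kappa\ln n},\ e^{\kappa/\epsilon}\big\},$$

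*where the exponentials are infinite for $\epsilon=0$. In particular,*

$$1+\mathsf Q_T(\kappa,0)=\Theta\big(1+\sqrt{\kappa\ln n}\big).$$

*The lower bound also holds for samplers with a free phase of $n^{1/4}$ queries.*

Thus, an error of order $\min\{1,\kappa/\ln\ln n\}$, with a small enough constant, saves no more than a constant factor over exact sampling.

## 5 Analysis

We first bound the cost of ESR by a sum of distances between reweightings. For later use, we allow any ladder, and any fixed rule for choosing $k$ strictly between $i$ and $j$ in line 6. Let $\mathcal I$ be the set of the $2h-1$ pairs obtained from $(0,h)$ by recursively splitting $(i,j)$ into $(i,k)$ and $(k,j)$.

**Lemma 5.1.** *For every $(i,j)\in\mathcal I$, the procedure $\mathrm{Move}(\cdot,i,j)$ halts almost everywhere on $G_i$ and computes a transport $\Phi_{ij}$. The expected number of queries of ESR is at most $2+12\sum_{(i,j)\in\mathcal I}d_{ij}$.*

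*Proof.* Let $c_{ij}(z)$ be the number of queries made by $\mathrm{Move}(z,i,j)$, including recursive calls but excluding its own test in line 4. Let $\bar c_{ij}:=\int_{G_i}c_{ij}\,d\mu$. We use induction on $j-i$.

If $j=i+1$, the procedure computes the transport of Section 3, and $\bar c_{ij}\le6d_{ij}$.

Otherwise, $\Psi:=\Phi_{kj}\circ\Phi_{ik}$ is a measure-preserving bijection $G_i\to G_j$. The procedure computes the map in the second part of Lemma 3.3, with $A=G_i$ and $B=G_j$. Hence it halts almost everywhere and computes a transport.

An iteration of line 7 performs three membership tests: one at the start of each of its two calls, and one for the stopping condition. If the iteration starts at $y$, it therefore makes at most

$$f(y):=6+c_{ik}(y)+c_{kj}(\Phi_{ik}(y))$$

queries. The map $\Psi$ fixes every point of $G_i\cap G_k\cap G_j$. All other points of $G_i$ lie in $(G_i\setminus G_k)\cup(G_k\setminus G_j)$, which has measure at most $d_{ik}+d_{kj}$. By the first part of Lemma 3.3, and since $\Phi_{ik}$ preserves measure,

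$$\bar c_{ij}\le6(d_{ik}+d_{kj})+\bar c_{ik}+\bar c_{kj}.$$

Unfolding this recursion gives $\bar c_{0h}\le12\sum_{\mathcal I}d_{ij}$. The input to the first call is uniform on $G_0$, and its test in line 4 adds at most two queries. ∎

*Proof of Theorem 4.1.* By Lemma 5.1, the final point is uniform on $G_h$, so its first coordinate has law $w^*$.

Let $\kappa:=\mathrm{KL}(w^*\|p)$. For each $s=0,\dots,\log_2h$, the pairs of length $h/2^s$ in $\mathcal I$ divide $[0,h]$ into $2^s$ consecutive intervals. By Lemma 3.2,

$$\sum_{\mathcal I}d_{ij}\le\sum_{s=0}^{\log_2h}\sqrt{2^s\kappa/2}\le(1+\sqrt2)\sqrt{h\kappa}.$$

The same lemma gives $\sum_{\mathcal I}d_{ij}\le4h\,\mathrm{dist}(p,w^*)$. Substituting these bounds in Lemma 5.1 proves the theorem. ∎

We now turn to the lower bound. To treat all trees at once, number the leaves from left to right, so that $S=[n]$. A *prefix query* names $y\in[n]$ and receives $w^*([y])$. Every $\mathcal L_v$ is an interval, so a weight query can be simulated by two prefix queries.

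The hard target is built by recursive halving. Usually one half of a segment gains a little weight and the other half loses it. Occasionally both halves lose weight, which leaks into a thin gap between them. An accurate sampler must sometimes output an example from such a gap. However, a leak looks like an ordinary loss from inside either half, and a single query can check only two segments for leaks.

**Lemma 5.2.** *Let $n$ exceed a sufficiently large absolute constant, and let $0<\kappa\le\ln n$ and $0\le\epsilon\le1/200$. Define*

$$L:=\big\lfloor\tfrac18\log_2n\big\rfloor,\qquad R:=\min\big\{\sqrt{\kappa L/2},\ L/2,\ e^{\kappa/(3200\epsilon)}\big\}.$$

*Consider a sampler that uses prefix queries and has a free phase of at most $2n^{1/4}$ of them. Suppose that on every target with $\mathrm{KL}(w^*\|u)\le\kappa$, it is $\epsilon$-accurate and makes at most $Q$ further queries in expectation. Then $Q+1\ge R/500$.*

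*Proof.* We may assume that $R\ge2$. Set

$$\theta:=\frac RL,\qquad \eta:=\min\Big\{1,\frac{\kappa}{8\ln(1+R)}\Big\},\qquad \rho:=\frac\eta R.$$

Both $\theta$ and $\rho$ are at most $1/2$. Since $\ln(1+R)\le2\ln R\le\kappa/(1600\epsilon)$ and $\epsilon\le1/200$, we have $\epsilon\le\eta/200$. Since $\kappa\ge2R^2/L\ge8/L$ and $\ln(1+R)\le L$, we have $\eta\ge1/L^2$.

Let $b:=\lfloor\sqrt n\rfloor$. Divide the first $b^2$ examples into $b$ consecutive *blocks* of size $n_0:=b$. These are the *segments* of level $0$. A segment of level $\ell<L$ is cut into a left child, a *gap*, and a right child, in this order. The children are segments of level $\ell+1$, each of size

$$n_{\ell+1}:=\lfloor(1-1/L)\,n_\ell/2\rfloor.$$

For large $n$, induction gives $n_\ell\ge b/4^\ell\ge b/n^{1/4}\ge2L$ for all $\ell\le L$. Hence the gap occupies a fraction $\lambda_\ell\in[1/L,2/L]$ of its segment.

Independently for each segment of level less than $L$, give its two children a pair of signs. The pair is $(+1,-1)$ or $(-1,+1)$ with probability $(1-\rho)/2$ each. With probability $\rho$ it is $(-1,-1)$, and the segment is then called *leaky*.

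The signs define the target as follows. Each block has weight $b/n$, and each example outside the blocks has weight $1/n$. If $I$ has level $\ell$, a child of $I$ with sign $s$ has weight

$$w^*(I)\cdot\frac{1-\lambda_\ell}{2}\,(1+s\theta),\tag{1}$$

and the gap receives the rest of $w^*(I)$. The weights are uniform within each gap and within each segment of level $L$.

The gap of a non-leaky segment receives a fraction $\lambda_\ell$ of its weight. The gap of a leaky segment receives a fraction $g_\ell:=\theta+\lambda_\ell(1-\theta)$. Since $1/L\le\lambda_\ell\le2/L\le\theta$,

$$\theta\le g_\ell\le2\theta,\qquad g_\ell/\lambda_\ell\le1+R.\tag{2}$$

Let $Z:=\theta\sum_{I\text{ leaky}}w^*(I)$. By (2), the gaps of leaky segments have total weight at least $Z$. Let $E$ be the event that $\eta/50\le Z\le2\eta$.

**Claim 1:** $\mathbb P[\neg E]\le100/(b\eta)$.

**Proof of Claim 1:** Let $W_\ell$ be the total weight of the segments of level $\ell$. By (1), $\mathbb EW_{\ell+1}=(1-\lambda_\ell)(1-\rho\theta)\,\mathbb EW_\ell$. Since $\rho\theta=\eta/L\le1/L$,

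$$1\ge\mathbb EW_\ell\ge\frac{b^2}{n}\Big(1-\frac2L\Big)^L\Big(1-\frac1L\Big)^L\ge\frac1{25}$$

for large $n$, because the product tends to $e^{-3}$. Whether a segment is leaky is independent of its own weight. Therefore $\mathbb EZ=\rho\theta\sum_{\ell<L}\mathbb EW_\ell\in[\eta/25,\eta]$.

The blocks contribute independently to $Z$. Each contribution is at most the weight of the leaky gaps in the block, and so is at most $1/b$. Hence $\mathrm{Var}\,Z\le\mathbb EZ/b$. By Chebyshev's inequality, $\mathbb P[|Z-\mathbb EZ|>\mathbb EZ/2]\le4/(b\,\mathbb EZ)$. This proves Claim 1.

**Claim 2:** If $E$ holds, then $\mathrm{KL}(w^*\|u)\le\kappa$.

**Proof of Claim 2:** By the chain rule, $\mathrm{KL}(w^*\|u)=\sum_Iw^*(I)D_I$. The sum is over segments of level less than $L$, and $D_I$ is the divergence between the ways in which $w^*$ and $u$ divide $I$ among its three parts.

If $I$ is not leaky, then

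$$D_I=\frac{1-\lambda_\ell}{2}\big[(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\big]\le\theta^2.$$

If $I$ is leaky, its children contribute negative terms, so (2) gives $D_I\le g_\ell\ln(g_\ell/\lambda_\ell)\le2\theta\ln(1+R)$. Each level has total weight at most $1$. Thus, under $E$,

$$\mathrm{KL}(w^*\|u)\le L\theta^2+2Z\ln(1+R)\le R^2/L+4\eta\ln(1+R)\le\kappa.$$

This proves Claim 2.

We run the sampler on this random target and reveal the signs gradually. For each query $y$ in the free phase, reveal all the signs in the block that contains $y$, and call this block *spoiled*. The answers to queries in spoiled blocks, or outside all blocks, are then determined.

For a later query $y$ in an unspoiled block, let $I_0\supset\dots\supset I_k$ be all the segments that contain $y$. Either $k=L$, or $y$ is in the gap of $I_k$. Reveal, one at a time, the signs of $I_1,\dots,I_k$. If $k<L$, also reveal the signs of both children of $I_k$. Call a segment *open* once the signs of both its children have been revealed.

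**Claim 3:** The revealed signs determine the answer to each query after the free phase. Given the past, the probability that such a query opens a leaky segment is at most $4\rho$.

**Proof of Claim 3:** By (1), the revealed signs determine the weights of $I_0,\dots,I_k$. The prefix weights at both ends of $I_0$ are known. Each $I_{\ell+1}$ shares one end with $I_\ell$, so by induction the prefix weights at both ends of $I_k$ are determined. If $k<L$, the signs of the children of $I_k$ also determine the prefix weights at both ends of its gap. In either case, $y$ lies in an interval with uniform weights whose end values are known. This determines the answer.

Let $j$ be the largest index such that $j=0$ or the sign of $I_j$ was revealed before this query. Whenever the sign of a segment is revealed, so are those of its ancestors of positive level. Hence the query reveals nothing new about the children of $I_\ell$ for $\ell<j$. For $j<\ell<k$, neither child of $I_\ell$ had a revealed sign before the query, and only one has afterwards. So only $I_j$ and $I_k$ can become open.

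The choice of the next sign to reveal depends only on the coins of the sampler and on the signs revealed so far. Given these, the pairs of signs remain independent, each conditioned only on its own revealed entries. Just before the second sign of a pair is revealed, the parent is leaky with conditional probability $0$ if the first sign was $+1$. If the first sign was $-1$, this probability is

$$\frac{\rho}{\rho+(1-\rho)/2}\le2\rho.$$

A union bound over $I_j$ and $I_k$ proves Claim 3.

Let $H$ be the event that the output lies in the gap of a leaky segment in an unspoiled block.

**Claim 4:** $\mathbb P[E\cap H]\le5\rho(Q+1)+8\,\mathbb P[\neg E]$.

**Proof of Claim 4:** Treat the output as one more query, and let $M$ be the resulting number of queries after the free phase. By Claim 2, $\mathbb E[M\mathbf 1_E]\le Q+1$. If $H$ holds, then one of these queries opens a leaky segment. Let $m:=\lceil1/\rho\rceil$. By Claim 3,

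$$\mathbb P[E\cap H]\le\mathbb P[E,\ M>m]+4\rho\,\mathbb E\min\{M,m\}.$$

By Markov's inequality, the first term is at most $\rho(Q+1)$. Since $\min\{M,m\}\le M\mathbf 1_E+m\mathbf 1_{\neg E}$ and $\rho m\le2$, the second is at most $4\rho(Q+1)+8\,\mathbb P[\neg E]$. This proves Claim 4.

The spoiled blocks have total weight at most $2n^{1/4}/b$. Conditioning on the target and on the free phase, the accuracy of the sampler gives

$$\mathbb P[E\cap H]\ge\mathbb P[E]\Big(\frac\eta{50}-\frac{2n^{1/4}}b-\frac\eta{200}\Big).$$

Since $\eta\ge1/L^2$, both $2n^{1/4}/b$ and the bound in Claim 1 are $o(\eta)$ as $n\to\infty$, uniformly in $\kappa$ and $\epsilon$. Comparing with Claim 4, we get $5\rho(Q+1)\ge\eta/100$ for large $n$. Substituting $\rho=\eta/R$ completes the proof. ∎

*Proof of Theorem 4.2.* We have $L=\Theta(\ln n)$ and $\kappa\le\ln n$. Hence $R\ge c'\min\{\sqrt{\kappa\ln n},e^{c'\kappa/\epsilon}\}$ for an absolute constant $c'>0$. For large $n$, the lower bound follows from Lemma 5.2 by simulating each weight query with two prefix queries. For bounded $n$, it holds by decreasing $c$.

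The first upper bound is Theorem 4.1 with $p=u$. For the second, let $\epsilon>0$ and use truncated rejection sampling, as in Block and Polyanskiy (2023). Let $r(x):=nw^*(x)$ and $B:=e^{1+\kappa/\epsilon}$. Repeatedly draw $x\sim u$ and query its weight. Reject it if $r(x)>B$, and otherwise accept it with probability $r(x)/B$. Since $r\ln r-r+1\ge0$,

$$\kappa\ge\mathbb E_u[r\ln r-r+1]\ge(\ln B-1)\,w^*(\{r>B\}).$$

So $w^*(\{r>B\})\le\epsilon$. The output has the law of $w^*$ conditioned on $\{r\le B\}$, which is within distance $\epsilon$ of $w^*$. The expected number of queries is at most $B/(1-\epsilon)$. ∎

## 6 Extensions

The target in Lemma 5.2 is tailored to the order of the leaves, and spreads its divergence evenly over many scales. If the order is random, the coarse scales average out and the dependence on $n$ disappears.

In a *random balanced tree*, each node with $N\ge2$ leaves has children with $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ leaves. The examples are assigned to the leaves by a uniformly random bijection, independently of the target.

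**Theorem 6.1.** *There is a sampler for random balanced trees that is exact for every realization of the tree, and that makes $O(1+\mathrm{KL}(w^*\|u))$ queries in expectation over the tree and its own coins. Conversely, for every $0<\kappa\le\ln n$, every such exact sampler makes $\Omega(\kappa)-O(1)$ queries in expectation on some target with $\mathrm{KL}(w^*\|u)\le\kappa$.*

The proof is in Appendix C. The upper bound also applies to an oracle that reports the weight of an arbitrary subset, since the sampler can then choose the tree itself.

When many samples are needed, earlier samples can be used to improve the proposal. This gives a guarantee relative to all prunings at once.

**Theorem 6.2.** *For every tree, there is an algorithm that outputs independent exact samples from $w^*$ with the following property. For every $m\ge1$ and every pruning $P$, the expected number of queries spent on the first $m$ samples is*

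$$O\Big(m+m\sqrt{\mathrm{KL}(w^*\|w_P)\ln n}+|P|\ln(m+1)\ln n\Big).$$

*The algorithm is given neither $P$ nor its size.*

The proof is in Appendix D.

## 7 Conclusions

We have determined the cost of turning an approximate weighting into an exact random sample. On every fixed tree it is $\Theta(1+\sqrt{\kappa\log n})$ weight queries in the worst case, and on a random balanced tree it is $\Theta(1+\kappa)$. The results are asymptotic, and we have not optimized the constants. For approximate sampling, our two bounds differ by a constant factor in the exponent $\kappa/\epsilon$, and closing this gap remains open. It would also be interesting to find the price of a sample when the oracle's answers are noisy.

## A Limitations due to hidden examples

**Lemma A.1.** *Fix a tree, $m\in[n]$ and $\delta\in(0,1]$. Let $X$ be a uniformly random subset of $S$ of size $m$, let $u_X$ be uniform on $X$, and let $w^*:=(1-\delta)u+\delta u_X$. A sampler that is exact on all these targets makes at least $\frac\delta2\lfloor\log_2(\delta n/m)\rfloor$ queries in expectation over $X$ and its coins.*

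*Proof.* A query to $v$ is equivalent to learning $|X\cap\mathcal L_v|$. The queried sets, together with $S$, form a laminar family. Its *atoms* are the non-empty sets obtained from a member by removing all smaller members contained in it. The answers determine $|X\cap A|$ for each atom $A$. Given the answers and the coins, the sets $X\cap A$ are independent uniform subsets of these sizes.

Let $\Sigma$ be the sum of the densities $|X\cap A|/|A|$ over all atoms. Initially $\Sigma=m/n$. A new query can cut only the atom of the smallest member that contains the queried set. Each of the two pieces has the same expected density as that atom. Hence a query at most doubles $\mathbb E\Sigma$.

The conditional probability that the output belongs to $X$ is the density of its atom, which is at most $\Sigma$. So the probability of outputting an element of $X$ within $k$ queries is at most $2^km/n$.

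Let $k:=\lfloor\log_2(\delta n/m)\rfloor-1$, which we may assume is non-negative. Then $2^km/n\le\delta/2$. An exact sampler outputs an element of $X$ with probability at least $\delta$. It therefore makes at least $k+1$ queries with probability at least $\delta/2$. ∎

For $m=1$, these targets satisfy $\mathrm{dist}(u,w^*)\le\delta$. If $\delta\ge n^{-1/2}$, the lemma gives $\Omega(\delta\log n)$ queries for large $n$, and otherwise $\delta\ln n\le1$. Since $u$ is induced by the pruning that consists of the root, the last bound in Theorem 4.1 is tight up to constants on every tree.

## B Proof of Lemma 3.1

At each step, we split every non-singleton cell. Let $N$ be its size.

If the cell is $\mathcal L_v$, descend from $v$ to a larger child repeatedly, until reaching a node $v'$ with $N_{v'}\le2N/3$. Then $N_{v'}>N/3$. Split the cell into $\mathcal L_{v'}$ and $\mathcal L_v\setminus\mathcal L_{v'}$. Both have size at most $2N/3$.

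Otherwise, the cell is $\mathcal L_v\setminus\mathcal L_{v'}$. Let $v=v_0,\dots,v_r=v'$ be the path from $v$ to $v'$, and let $s_i$ be the sibling of $v_i$. The cell is the disjoint union of $\mathcal L_{s_1},\dots,\mathcal L_{s_r}$. Let $k$ be the first index with $N_{s_1}+\dots+N_{s_k}\ge N/2$. Split the cell into

$$\mathcal L_v\setminus\mathcal L_{v_{k-1}},\qquad\mathcal L_{s_k},\qquad\mathcal L_{v_k}\setminus\mathcal L_{v'},$$

omitting empty sets. The first and last parts have size at most $N/2$. The middle part is a singleton or is handled by the first case at the next step.

Thus, after two steps, each resulting cell is a singleton or has size at most $2N/3$. After $2\lceil\log_{3/2}n\rceil$ steps, all cells are singletons. Repeating the last partition makes the height a power of two, while at most doubling it. ∎

## C Proof of Theorem 6.1

Let $h:=\lceil\log_2n\rceil$, and let $\Pi_j$ consist of the leaf sets of the nodes of depth $j$ and of the shallower leaves. This is a ladder with $|\Pi_j|\le2^j$. Run ESR on this ladder with $p=u$, using $k:=j-1$ in line 6. By Lemma 5.1, it is exact for every realization of the tree.

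The pairs in $\mathcal I$ have the forms $(0,j)$ and $(j-1,j)$. Since $d_{j-1,j}\le d_{0,j-1}+d_{0j}$, the expected number of queries is at most $2+36\sum_j\mathbb E\,d_{0j}$.

To bound this sum, group the examples by weight. Let $S_0:=\{x:nw^*(x)\le1\}$, and let $S_r:=\{x:2^{r-1}<nw^*(x)\le2^r\}$ for $r\ge1$. Let $a_r:=w^*(S_r)$, and define

$$Y_{jr}:=\sum_{C\in\Pi_j}\Big|w^*(C\cap S_r)-a_r\frac{|C|}n\Big|.$$

Then $2d_{0j}\le\sum_rY_{jr}$, and $Y_{jr}\le2a_r$.

Each cell $C$ is a uniformly random subset of a fixed size. So $w^*(C\cap S_r)$ has mean $a_r|C|/n$. The indicators of the events $x\in C$ are negatively correlated, and therefore

$$\mathrm{Var}\,w^*(C\cap S_r)\le\frac{|C|}n\sum_{x\in S_r}w^*(x)^2\le\frac{|C|}n\cdot\frac{2^r}n.$$

By the Cauchy–Schwarz inequality and $n\ge2^{h-1}$,

$$\mathbb EY_{jr}\le\sqrt{2^{j+r}/n}\le2^{(r+1-(h-j))/2}.$$

Use the bound $2a_r$ when $h-j<2r$, and the last bound otherwise. This gives

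$$\sum_{j\le h}\mathbb EY_{jr}\le4ra_r+5\cdot2^{-r/2}.$$

Finally, since $t\ln t\ge-1/e$,

$$\sum_rra_r\le1+\sum_xw^*(x)\max\{0,\log_2(nw^*(x))\}\le1+\frac{\mathrm{KL}(w^*\|u)+1/e}{\ln2}.$$

Summing over $r$ proves the upper bound.

For the converse, apply Lemma A.1 with $\delta=1$ and $m=\lceil ne^{-\kappa}\rceil$. The targets have divergence $\ln(n/m)\le\kappa$, and $n/m\ge e^\kappa/2$. Their distribution does not depend on the tree. Averaging over the tree therefore gives a fixed target on which the expected number of queries is at least $\frac12\lfloor\log_2(e^\kappa/2)\rfloor$. ∎

## D Proof of Theorem 6.2

We use a mixture over prunings, as in context-tree weighting (Willems, Shtarkov and Tjalkens, 1995). Define a law $\nu$ on sequences of examples as follows. Grow a random pruning from the root, splitting each internal node that is reached with probability $1/2$. Choose weights for its nodes uniformly from the probability simplex, and spread each weight evenly over the leaves of its node. Then draw examples independently from the resulting weighting.

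The algorithm produces $x_t$ by running ESR, with fresh coins, on the positive proposal $p_t:=\nu(\cdot\mid x_1,\dots,x_{t-1})$. By Theorem 4.1, $x_t$ has law $w^*$ given the past. Hence the outputs are independent exact samples.

Fix a pruning $P$ of size $K$, and let $m_v$ be the number of $x_1,\dots,x_m$ in $\mathcal L_v$. The random pruning equals $P$ with probability at least $4^{-K}$. By the Dirichlet integral,

$$\nu(x_1,\dots,x_m)\ \ge\ 4^{-K}\binom{m+K-1}{K-1}^{-1}\frac{\prod_{v\in P}m_v!}{m!}\prod_{v\in P}N_v^{-m_v}\ \ge\ (4m+4)^{-K}\prod_{t=1}^mw_P(x_t).$$

The second inequality uses $\binom{m+K-1}{K-1}\le(m+1)^K$, and the fact that the multinomial probability $\frac{m!}{\prod_v m_v!}\prod_vw^*(\mathcal L_v)^{m_v}$ is at most $1$. By the chain rule,

$$\sum_{t=1}^m\mathbb E\,\mathrm{KL}(w^*\|p_t)=\mathbb E\ln\frac{\prod_tw^*(x_t)}{\nu(x_1,\dots,x_m)}\le m\,\mathrm{KL}(w^*\|w_P)+K\ln(4m+4).$$

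By Theorem 4.1 and the concavity of the square root, the expected number of queries is at most

$$2m+30m\sqrt{h\,\mathrm{KL}(w^*\|w_P)}+30\sqrt{m\cdot hK\ln(4m+4)}.$$

The last term is at most $15\big(m+hK\ln(4m+4)\big)$, and $h=O(\log n)$. This proves the theorem. ∎
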